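\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}[section]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Sub-fractional or Fractional? Optimal Test for the Noise of a Mixed
Ornstein-Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether one path of an Ornstein-Uhlenbeck process reveals
that its noise is a mixed sub-fractional rather than a mixed fractional Brownian
motion. For every $H>1/2$, the error of the optimal test on $[0,T]$ is
asymptotic to $C\,T^{-\gamma_H}(\log T)^{-1/2}$, with $C$ and $\gamma_H$ explicit.
The same error is attained with an unknown drift, in the ergodic and in the
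explosive case. The exponent is very small: for $H=0.65$, no test has both errors
below $5\%$ unless $T>10^{146}$. The main tool is an asymptotic formula, with its
constant, for the determinant of a singular Wiener-Hopf operator perturbed by a
variable multiple of the associated Hankel operator.
\end{abstract}

\section{Introduction}

Models of temporal dependence in finance require a choice of noise. Two common
candidates are the fractional Brownian motion (fBm) $B^H$ and the sub-fractional
Brownian motion (sfBm) $S^H$ of \cite{BGT04}, which is obtained from it by a
reflection,
$$
S_t^H=\tfrac{1}{\sqrt2}\,(B_t^H+B_{-t}^H).
$$
Cai, Wang and Xiao \cite{CWX} simulate the sfBm through this formula. They assess
the simulation by estimating the drift of the Ornstein-Uhlenbeck (OU) process
driven by $W+S^H$, where $W$ is an independent Brownian motion. However, in their
computation of the limiting variance for $H<3/4$, every term produced by the
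reflection vanishes. This suggests a question: can \emph{any} statistic of the
path tell whether the reflection was performed, and how well?

The known comparisons of $W+S^H$ with $W+B^H$ do not answer it. El-Nouty and Zili
\cite{EZ} show that, for $H>1/2$, the covariances of a fixed increment with the
later ones are summable for the first process, while they are not for the second.
This makes the models look far apart. On the other hand, for $H>3/4$ both are
equivalent to $W$ on bounded intervals (\cite{Ch01}, \cite{EZ}). Picard \cite{Pi11}
decides between equivalence and singularity for the fBm and several other
variants of it. We know of no earlier result on the error of our testing problem.

We will show that the reflection can be detected, but that the information about
it grows only like $\log T$, whereas the drift is estimated at a polynomial or
exponential rate. We obtain the exact asymptotics of the optimal error, a bound
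valid for every $T\ge1$, and optimal tests which do not use the drift. The last
are built from the two drift estimators of \cite{CWX}.

Why is there an exact answer? Let $K$ and $J$ be the operators on $L^2(0,T)$ with
kernels proportional to $|t-r|^{2H-2}$ and $(t+r)^{2H-2}$. The problem leads to the
determinant of $I+K-sJ$ relative to $I+K$, at a point $s$ strictly between $0$ and
$1$. The symbol of $I+K$ has a Fisher-Hartwig pole. The closest results that we
know cover either $s=\pm1$ or a trivial Wiener-Hopf part. Basor and Ehrhardt
\cite{BE05} treat $s=\pm1$ for the symbols $(x^2/(1+x^2))^b$, and Deift, Its and
Krasovsky \cite{DIK11} treat the same signs for Toeplitz plus Hankel matrices.
Fedele and Gebert \cite{FG19} allow a variable $s$ for the identity minus a Hankel
matrix. They find the leading order of the logarithm, which is the same arcsine
expression as our $\kappa(s)$ below. We need a variable $s$, the pole and the constant
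factor together, and Theorem \ref{th:det} provides them. Its proof uses logarithmic
time and Wiener-Hopf factorization, as Nuzman and Poor \cite{NP00} do for the
prediction of self-similar processes. Since $W$ destroys self-similarity, a second
factorization, in a strip, is needed.

Section \ref{sec:pre} derives the likelihood ratio. The main results and the test
for an unknown positive drift are in Section \ref{sec:test}, and negative drifts
are treated in Section \ref{sec:non}. Section \ref{sec:num} gives numerical values.
The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{The two models}

Fix $H\in(1/2,1)$ and put
$$
\beta=H-\tfrac12,\quad q=2-2H,\quad \rho=\sin\pi\beta,\quad
\alpha_H=H(2H-1),\quad c_H=\Gamma(2H+1)\sin\pi H .
$$
Throughout, $T\ge1$, $L=\log T$ and $\hat F(\lambda)=\int e^{i\lambda u}F(u)du$. We observe
\begin{equation}\label{OU}
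dX_t=-\vartheta X_t\,dt+d\xi_t,\qquad X_0=0,\quad 0\le t\le T,
\end{equation}
where $\xi=W+B^H$ under $\PP_0$ and $\xi=W+S^H$ under $\PP_1$. Let $K$ and $J$ have the
kernels $\alpha_H|t-r|^{2H-2}$ and $\alpha_H(t+r)^{2H-2}$ on $L^2(0,T)$. The Wiener
integral $\xi(f)$ has variance $\langle f,(I+K)f\rangle$ under $\PP_0$ and
$\langle f,(I+K-J)f\rangle$ under $\PP_1$. We recall that
\begin{equation}\label{spec}
\langle f,Kf\rangle=\frac{c_H}{2\pi}\int_\R|\omega|^{-2\beta}|\hat f(\omega)|^2d\omega,
\end{equation}
and that
\begin{equation}\label{lap}
\alpha_Ht^{2H-2}=c^2\int_0^\infty e^{-xt}x^{q-1}dx,\qquad
c^2:=\frac{\alpha_H}{\Gamma(q)}=\frac{\rho\,c_H}{\pi}.
\end{equation}
Setting $v_y(t)=c\,x^{1-H}e^{-xt}$ with $x=e^{-y}$, we get
\begin{equation}\label{Jdec}
J=\int_\R v_y\otimes v_y\,dy .
\end{equation}
This is the covariance form of the known decomposition of the fBm into a sfBm and
an independent Lei-Nualart process (\cite{LN09}, \cite{RT09}). It shows that $J\ge0$
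and that $\tr J=\alpha_H\int_0^T(2t)^{2H-2}dt<\infty$.

\subsection{Logarithmic time}

For $|s|<1/\rho$ define
$$
\phi(u)=c\,e^{(1-H)u-e^u},\qquad
k_s(\lambda)=c_H\left|\frac{\Gamma(1-H+i\lambda)}{\Gamma(\frac12+i\lambda)}\right|^2
\Big(1-\frac{s\rho}{\cosh\pi\lambda}\Big),
$$
$$
\mathcal E_s(F)=\frac1{2\pi}\int_\R k_s|\hat F|^2d\lambda,\qquad
w(F)=\int_\R e^{-2\beta u}F(u)^2du .
$$
The function $\phi$ is in the Schwartz class. The function $k_s$ is smooth with
bounded derivatives, and $k_s\asymp(1+|\lambda|)^{-2\beta}$, locally uniformly in $s$.

\begin{lem}\label{lem:log}
For $f\in L^2(0,T)$ let $F(u)=e^{Hu}f(e^u)\mathbf 1_{u<L}$. Then
\begin{equation}\label{forms}
\|f\|^2=w(F),\qquad \langle f,v_y\rangle=\langle F,\phi(\cdot-y)\rangle,\qquad
\langle f,(K-sJ)f\rangle=\mathcal E_s(F).
\end{equation}
Moreover $J\le\rho K$, and
\begin{equation}\label{ratio}
\frac{|\hat\phi(\lambda)|^2}{k_s(\lambda)}=\frac{\rho}{\cosh\pi\lambda-s\rho}.
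\end{equation}
\end{lem}

\begin{proof}
The first two identities follow from $t=e^u$. We have
$\hat\phi(\lambda)=c\,\Gamma(1-H+i\lambda)$ and
$|\Gamma(\frac12+i\lambda)|^2=\pi/\cosh\pi\lambda$, which gives \eqref{ratio}. By
\eqref{Jdec}, $\langle f,Jf\rangle=\frac1{2\pi}\int|\hat\phi|^2|\hat F|^2$. The same
substitution turns $\langle f,Kf\rangle$ into the quadratic form in $F$ of the
convolution with $\alpha_H|2\sinh(u/2)|^{2H-2}$. By the Beta integral and the
reflection formula, the Fourier transform of this kernel is
$$
2\alpha_H\operatorname{Re}\frac{\Gamma(1-H+i\lambda)\Gamma(2H-1)}{\Gamma(H+i\lambda)}
=\frac{c_H}{\pi}|\Gamma(1-H+i\lambda)|^2\cosh\pi\lambda=k_0(\lambda).
$$
Finally, $k_s=k_0-s|\hat\phi|^2$ and $|\hat\phi|^2\le\rho k_0$.
\end{proof}

For $|s|<1/\rho$ and $u>0$ put
$$
\nu=\frac{\arcsin(s\rho)}{\pi},\qquad \kappa(s)=\frac{\nu(1+\nu)}2,
$$
$$
m_s(u)=\frac{\cosh\frac u2-\cosh((\frac12+\nu)u)}{u\sinh u},\qquad
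n(u)=\frac{e^{\beta u}-1}{2u\sinh\frac u2}.
$$
Note that $m_s(0+)=-\kappa(s)$ and $\kappa(1)=(4H^2-1)/8$. The classical integral
$\int_\R e^{i\lambda u}\frac{\sinh au}{\sinh u}du=
\frac{\pi\sin\pi a}{\cosh\pi\lambda+\cos\pi a}$, with $a=\frac12+\nu$, gives
\begin{equation}\label{mdot}
\frac1{2\pi}\int_\R\frac{\rho\cos\lambda u}{\cosh\pi\lambda-s\rho}\,d\lambda
=-\partial_sm_s(u),\qquad
\frac1{2\pi}\int_\R\frac{\rho\,d\lambda}{\cosh\pi\lambda-s\rho}=\kappa'(s).
\end{equation}
In particular $\kappa''>0$. Inverting and integrating in $s$, we obtain
\begin{equation}\label{m}
\log\frac{k_s(\lambda)}{k_0(\lambda)}=2\int_0^\infty m_s(u)\cos\lambda u\,du .
\end{equation}
By Gauss's integral for $\Gamma'/\Gamma$, the logarithmic derivative of
$\Gamma(1-H+z)/\Gamma(\frac12+z)$ is $-\int_0^\infty e^{-zu}u\,n(u)du$. Hence, with
$\ell=n+m_s$,
\begin{equation}\label{logk}
\log k_s(\lambda)=\log k_s(0)+2\int_0^\infty(\cos\lambda u-1)\,\ell(u)\,du .
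\end{equation}

\subsection{The likelihood ratio}

The operator $R=(I+K)^{-1/2}J(I+K)^{-1/2}$ is of trace class and $0\le R\le\rho$. Let
$(g_j)$ be an orthonormal basis of eigenvectors, with eigenvalues $r_j$, and let
$f_j=(I+K)^{-1/2}g_j$. For $|s|<1/\rho$ and $\theta\in\R$ define
$$
\Delta_T(s)=\det(I-sR),\qquad
\tau_T(s)=-\partial_s\log\Delta_T(s)=\sum_j\frac{r_j}{1-sr_j},
$$
$$
Q_T(\theta)=\sum_j\frac{r_j}{1-r_j}\Big(\int_0^Tf_j\,dX+\theta\langle f_j,X\rangle\Big)^2,
\qquad \Lambda_T(\theta)=-\tfrac12\log\Delta_T(1)-\tfrac12Q_T(\theta).
$$
Here $\int f_j\,dX$ is an almost sure limit along step functions converging
geometrically to $f_j$ in $L^2$. It is therefore the same statistic for both noises
and all drifts.

\begin{lem}\label{lem:LR}
For every $\vartheta\in\R$, the laws $\PP_0$ and $\PP_1$ on $[0,T]$ are equivalent and
$d\PP_1/d\PP_0=e^{\Lambda_T(\vartheta)}$. In particular,
\begin{equation}\label{dom}
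\PP_1\le\Delta_T(1)^{-1/2}\,\PP_0 .
\end{equation}
\end{lem}

\begin{proof}
The paths $X$ and $\xi$ determine each other. The variables $\zeta_j=\xi(f_j)$ are
independent, with law $\mathcal N(0,1)$ under $\PP_0$ and $\mathcal N(0,1-r_j)$ under
$\PP_1$. Each $\xi_t$ is a series in the $\zeta_j$, with the same coefficients under
both laws. Since $\sum r_j<\infty$, the product of the one-dimensional likelihood
ratios converges boundedly to $e^{\Lambda_T(\vartheta)}$.
\end{proof}

\section{Testing the noise of the mixed OU process}\label{sec:test}

\subsection{The optimal test}

The risk of a test is the sum of its two error probabilities. When $\vartheta$ is
known, the smallest risk is
$$
e_T=\int\min(d\PP_0,d\PP_1).
$$
It is attained by choosing the sub-fractional model when $\Lambda_T(\vartheta)>0$, and it
does not depend on $\vartheta$. The next three theorems are proved in the Appendix.

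\begin{thm}\label{th:det}
Let $H\in(1/2,1)$ and $|s|<1/\rho$. As $T\to\infty$,
$$
\Delta_T(s)\sim\Omega(s)\,T^{-\kappa(s)},\qquad
\tau_T(s)=\kappa'(s)\log T-(\log\Omega)'(s)+o(1),
$$
where
$$
\log\Omega(s)=-\frac{\kappa(s)}{2\beta}\log\frac{c_H\Gamma(1-H)^2}{\pi}
+\int_0^\infty\left[\frac{u\,m_s(u)\,(m_s(u)+2n(u))}{1-e^{-2\beta u}}
+\frac{\kappa(s)}{\beta}\,n(u)\right]du .
$$
\end{thm}

The integral converges because the poles of its two terms at $u=0$ cancel. As
$\kappa$ is strictly convex and $\kappa(0)=0$, there is a unique $s_*\in(0,1)$ with
$\kappa'(s_*)=\kappa(1)$. Put
\begin{equation}\label{gamma}
\gamma_H=\frac{s_*\kappa(1)-\kappa(s_*)}2
=\frac14\max_{0\le\nu\le\beta}
\Big\{\beta(1+\beta)\frac{\sin\pi\nu}{\sin\pi\beta}-\nu(1+\nu)\Big\}>0 .
\end{equation}

\begin{thm}\label{th:risk}
For every $H\in(1/2,1)$ and $\vartheta\in\R$, as $T\to\infty$,
$$
e_T\sim\frac{\Omega(1)^{s_*/2}\,\Omega(s_*)^{-1/2}}
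{s_*(1-s_*)\sqrt{\pi\kappa''(s_*)}}\;\frac{T^{-\gamma_H}}{\sqrt{\log T}} .
$$
In particular, the two laws are singular on $[0,\infty)$.
\end{thm}

With such a slow rate, a bound for finite $T$ is needed before any practical
conclusion is drawn. Let $\KL$ denote the Kullback-Leibler divergence, and put
$$
D_H=\frac{\kappa(1)-\kappa'(0)}2=\frac{4H^2-1}{16}-\frac{\rho}{4\pi},\qquad
\eta_H=\Big(\frac{2^q\pi q}{\sin\pi q}-1\Big)^{-1},
$$
$$
b_H=\frac{\rho}{2(1-\rho)}
\Big(\eta_H+\max\Big\{\frac{H}{2\Gamma(q)},\frac{\rho\,\pi^{2H}}{8H}\Big\}\Big).
$$

\begin{thm}\label{th:KL}
(i) For every $T\ge1$,
$$
\KL(\PP_1\|\PP_0)\le D_H\log T+b_H .
$$
Moreover, $\KL(\PP_1\|\PP_0)-D_H\log T$ has a finite limit as $T\to\infty$.

(ii) Let $N\ge1$, $d>0$, $\sigma_1\ge0$ and $\sigma_2>0$. The divergence of the law of
$(\sigma_1W_{id}+\sigma_2S^H_{id})_{i\le N}$ from that of
$(\sigma_1W_{id}+\sigma_2B^H_{id})_{i\le N}$ is at most $D_H\log N+b_H$.
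\end{thm}

\begin{remark}\label{rem:dom}
By \eqref{dom} and Theorem \ref{th:det}, every event $A$ on $[0,T]$ satisfies
$$
\PP_1(A)\le C\,T^{(4H^2-1)/16}\,\PP_0(A).
$$
The exponent is optimal, since $Q_T(\vartheta)$ has essential infimum $0$. Thus
every tail bound for the mixed fractional model passes to the sub-fractional one,
at a cost below $CT^{3/16}$.
\end{remark}

\begin{remark}
The constant can be checked against \cite{BE05}. We have
$n+m_{\pm1}=e^{\mp u/2}\sinh(\beta u)/(u\sinh u)$, so Frullani's integral gives
$$
\frac{\Delta_T(1)}{\Delta_T(-1)}\sim
\frac{2^\beta\sqrt\pi}{\sqrt{c_H}\,\Gamma(1-H)}\,T^{-\beta}.
$$
This is the ratio of the two formulas in \cite[Theorem 1.1]{BE05}, once their
symbol is rescaled to have the same pole $c_H|\omega|^{-2\beta}$ as ours.
\end{remark}

\subsection{A practical test}

The statistic $\Lambda_T(\vartheta)$ involves the drift, so we replace $\vartheta$ by an
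estimator. Call a family of events \emph{negligible} if their $\PP_0$-probability is
$O(T^{-j})$ for every $j$. For events determined by $(X_t)_{t\le T}$, the same then
holds under $\PP_1$ by Remark \ref{rem:dom}. So we only have to study the estimator
under $\PP_0$, where the noise has stationary increments. The following lemma is
proved together with Theorem \ref{th:risk}.

\begin{lem}\label{lem:stab}
Let $\hat\Lambda_T$ be a statistic with $|\hat\Lambda_T-\Lambda_T(\vartheta)|\le\epsilon_T$
outside a negligible event, where $\epsilon_T\to0$. Then the test
$\{\hat\Lambda_T>0\}$ has risk $e_T(1+o(1))$. The conclusion also holds if
$\Lambda_T(\vartheta)$ is replaced by $\Lambda_{T'}(\vartheta)$, where $T'\le T$ and $T'\sim T$.
\end{lem}

Put $Y_T=\sum_j\frac{r_j}{1-r_j}\langle f_j,X\rangle^2$. The Cauchy-Schwarz inequality
gives
\begin{equation}\label{plug}
|Q_T(\theta)-Q_T(\vartheta)|\le
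2|\theta-\vartheta|\sqrt{Q_T(\vartheta)Y_T}+|\theta-\vartheta|^2\,Y_T .
\end{equation}
Since $\tau_T(1)=O(\log T)$, the norm of $Q_T(\vartheta)$ in $L^j(\PP_0)$ is $O(\log T)$
for every $j$.

For $\vartheta>0$ we use the practical estimator of \cite{CWX},
$$
\tilde\vartheta_T=p^{-1}\Big(\frac1T\int_0^TX_t^2dt\Big),\qquad
p(\theta)=\frac1{2\theta}+H\Gamma(2H)\theta^{-2H}.
$$

\begin{thm}\label{th:erg}
For every $H\in(1/2,1)$ and $\vartheta>0$, the test
$\{\Lambda_T(\tilde\vartheta_T)>0\}$ has risk $e_T(1+o(1))$.
\end{thm}

\begin{proof}
We work under $\PP_0$ and extend $\xi$ to the real line. Then
$X_t=U_t-e^{-\vartheta t}U_0$, where $U_t=\int_{-\infty}^te^{-\vartheta(t-r)}d\xi_r$ is
stationary with spectral density
$$
\frac{1+c_H|\omega|^{-2\beta}}{2\pi(\vartheta^2+\omega^2)}.
$$
Its variance is $p(\vartheta)$, and its covariance is $O((1+|t|)^{2H-2})$ by
\cite[Theorem 2.3]{CKM03}. Hence $T^{-1}\int_0^TX_t^2dt-p(\vartheta)$ is $O(T^{-\delta})$
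in $L^2$ for some $\delta>0$. This variable lies in the sum of the Wiener chaoses of
order at most two, so the same bound holds in every $L^j$. As $p$ is a
diffeomorphism of $(0,\infty)$, we get $|\tilde\vartheta_T-\vartheta|\le T^{-\delta/2}$
outside a negligible event.

By \eqref{spec},
$\EE_0\langle f_j,U\rangle^2\le\vartheta^{-2}\langle f_j,(I+K)f_j\rangle=\vartheta^{-2}$.
Also $\|f_j\|\le1$. So the centered Gaussian variables $\langle f_j,X\rangle$ have
variances bounded uniformly in $j$ and $T$, and all moments of $Y_T/\log T$ remain
bounded as $T\to\infty$. Thus $Q_T(\vartheta)$ and $Y_T$ are at most $T^{\delta/4}$
outside a negligible event. We conclude by \eqref{plug} and Lemma \ref{lem:stab}.
\end{proof}

\section{Non ergodic case}\label{sec:non}

For $\vartheta<0$, the estimator in \cite{CWX} is
$\ddot\vartheta_T=-X_T^2/(2\int_0^TX_t^2dt)$. Its error is exponentially small, but it
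multiplies an exponentially large path. We therefore estimate on $[0,T]$ and test
on the slightly shorter interval $[0,T']$, where $T'=T-\sqrt T$.

\begin{thm}\label{th:non}
For every $H\in(1/2,1)$ and $\vartheta<0$, the test
$\{\Lambda_{T'}(\ddot\vartheta_T)>0\}$ has risk $e_T(1+o(1))$.
\end{thm}

\begin{proof}
Let $a=-\vartheta$. Then $X_t=e^{at}V_0-V_t$, where
$V_t=\int_t^\infty e^{-a(r-t)}d\xi_r$ is a nondegenerate stationary Gaussian process
under $\PP_0$. Outside a negligible event,
$$
|V_0|\ge e^{-T^{1/4}},\qquad |V_0|+|V_T|+\|V\|_{L^2(0,T)}\le T,\qquad
Q_{T'}(\vartheta)\le T .
$$
With $\varepsilon=Te^{T^{1/4}-aT}$, these bounds give
$$
X_T=V_0e^{aT}(1+O(\varepsilon)),\qquad
\|X\|_{L^2(0,T)}=\frac{|V_0|e^{aT}}{\sqrt{2a}}(1+O(\varepsilon)).
$$
Hence $\ddot\vartheta_T-\vartheta=O(\varepsilon)$. They also give
$Y_{T'}\le\tau_{T'}(1)\|X\|_{L^2(0,T')}^2\le CT^3e^{2aT'}$. Therefore
$$
|\ddot\vartheta_T-\vartheta|\sqrt{Y_{T'}}\le CT^3e^{T^{1/4}-a\sqrt T},
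$$
and we conclude by \eqref{plug} and Lemma \ref{lem:stab}.
\end{proof}

\begin{remark}
The sign of $\vartheta$ need not be known. Use Theorem \ref{th:erg} when $|X_T|\le T$
and Theorem \ref{th:non} otherwise. The representations of $X$ in the two proofs show
that a wrong choice is negligible for each $\vartheta\ne0$. Our tests do use $H$. The
lower bounds apply a fortiori when $H$ is unknown.
\end{remark}

\section{Numerical study}\label{sec:num}

If a test has both error probabilities at most $5\%$, the data processing inequality
gives $\KL(\PP_1\|\PP_0)\ge0.9\log19$. By Theorem \ref{th:KL}, this requires
\begin{equation}\label{need}
\log T\ge(0.9\log19-b_H)/D_H .
\end{equation}
Table 1 evaluates our formulas. Its first two values of $H$ are those of Tables 1
and 2 in \cite{CWX}, where $T\le20$.

\begin{center}
\begin{tabular}{ccccc}
\multicolumn{5}{c}{{\bf Table 1} Constants and necessary horizon}\\
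\toprule
$H$ & $\gamma_H$ & $D_H$ & $b_H$ & consequence of \eqref{need}\\
\midrule
0.55 & 0.00018 & 0.000676 & 0.030 & $T>10^{1680}$\\
0.65 & 0.0020  & 0.00700  & 0.282 & $T>10^{146}$\\
0.75 & 0.0072  & 0.0219   & 1.780 & $T>10^{17}$\\
\bottomrule
\end{tabular}
\end{center}

Here time is measured in the unit for which both components of $\xi$ have
coefficient one. By Theorem \ref{th:KL}(ii), the same numbers bound the size $N$ of
an equally spaced sample of the noise, whatever the mesh and the coefficients.
This includes the pure sfBm against the pure fBm. For these values of $H$, a single
record of realistic length cannot reliably decide between the two models.

\section{Appendix}

\subsection{Proof of the main theorems}

We first show that the vectors $v_y$ with $y\notin[0,L]$ contribute little.

\begin{lem}\label{lem:tail}
We have $\|v_y\|^2\le\frac12c^2e^{2\beta y}$. For $y\ge L$ and $f\in L^2(0,T)$,
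$$
\langle f,v_y\rangle^2\le q\,\eta_H\,e^{-q(y-L)}\langle f,Kf\rangle .
$$
\end{lem}

\begin{proof}
The first bound follows by integrating $v_y^2$ over $(0,\infty)$. Let
$x=e^{-y}\le1/T\le z$ and $g(u)=\int_u^Te^{-z(t-u)}f(t)dt$. By Fubini's theorem,
$$
I_z:=\iint f(t)f(r)e^{-z|t-r|}dt\,dr=g(0)^2+2z\int_0^Tg(u)^2du,
$$
$$
\int_0^Tf(t)e^{-xt}dt=g(0)+(z-x)\int_0^Te^{-xu}g(u)\,du .
$$
The Cauchy-Schwarz inequality gives $(\int fe^{-xt}dt)^2\le(1+zT/2)I_z$. By
\eqref{lap} and the positivity of $I_z$ for all $z>0$,
$$
\langle f,Kf\rangle\ge c^2\int_{1/T}^\infty I_z\,z^{q-1}dz
\ge\frac{\langle f,v_y\rangle^2}{(xT)^q}\int_1^\infty\frac{z^{q-1}}{1+z/2}\,dz .
$$
The last integral is at least $2^q\pi/\sin\pi q-1/q=1/(q\eta_H)$.
\end{proof}

Fix $|s|<1/\rho$ and let
$\Phi_y(F)=2\langle F,\phi(\cdot-y)\rangle-\mathcal E_s(F)$ for real $F\in L^2(\R)$. The
two ends of $[0,L]$ will be described by
$$
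h^-(y)=\sup_{F\in L^2(\R)}\{\Phi_y(F)-w(F)\},\qquad
h^+(y)=\sup_{F\in L^2(-\infty,0)}\Phi_y(F).
$$
Since $k_s$ is bounded, both suprema can be restricted to smooth functions with
compact support. The next lemma is the source of the explicit constant.

\begin{lem}\label{lem:ends}
We have
$$
\int_\R\big(h^-(y)-\kappa'(s)\mathbf 1_{y>0}\big)dy
+\int_\R\big(h^+(y)-\kappa'(s)\mathbf 1_{y<0}\big)dy=-(\log\Omega)'(s).
$$
\end{lem}

\begin{proof}
{\bf Step 1:} Two factorizations of $k_s$. Define $A_+$ on $\operatorname{Re}z\ge0$ and
$A_-$ on $-\beta\le\operatorname{Re}z\le0$ by
\begin{align*}
\log A_+(z)&=\frac12\log k_s(0)+\int_0^\infty(e^{-zu}-1)\,\ell(u)\,du,\\
\log A_-(z)&=\frac{z+\beta}{2\beta}\log k_s(0)+\int_0^\infty
\Big(\frac{\sinh((z+\beta)u)}{\sinh\beta u}-\frac{z+\beta}{\beta}\Big)\ell(u)\,du .
\end{align*}
We have $|\ell(u)|\le Cu^{-1}e^{-\delta u}$ for some $\delta>0$. So both functions are
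continuous on their domains, analytic inside, and real for real $z$. In each
integral, the real part of the factor multiplying $\ell$ is bounded in absolute value
by $C\min(1,(1+|z|)u)$. Hence $\big|\log|A_\pm(z)|\big|\le C\log(2+|z|)$, and
$A_\pm$ and $1/A_\pm$ grow at most polynomially. Differentiation under the integral
shows that the same is true of all derivatives of $\lambda\mapsto A_\pm(i\lambda)$. By
\eqref{logk}, and since $\log A_-(-\beta+i\lambda)$ is purely imaginary,
\begin{equation}\label{mod}
|A_\pm(i\lambda)|^2=k_s(\lambda),\qquad |A_-(-\beta+i\lambda)|=1 .
\end{equation}
Consequently $\hat\psi_\pm(\lambda)=\hat\phi(\lambda)A_\pm(i\lambda)/k_s(\lambda)$ defines
real Schwartz functions $\psi_\pm$. They satisfy $|\hat\psi_\pm|^2=|\hat\phi|^2/k_s$, so
$\|\psi_\pm\|^2=\kappa'(s)$ by \eqref{ratio} and \eqref{mdot}.

{\bf Step 2:} The two suprema. Let $\mathcal D_+$ consist of the real smooth functions
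which vanish on $[0,\infty)$ and belong to $L^2$ with all their derivatives. Let
$\mathcal D_-$ consist of the real smooth functions which belong to
$L^2((1+e^{-2\beta u})du)$ with all their derivatives. The supremum $h^\pm$ may be taken
over $\mathcal D_\pm$.

Write $\tilde F(z)=\int e^{zu}F(u)du$. By the Paley-Wiener theorems, the transforms of
the elements of $\mathcal D_\pm$ are exactly the functions which are analytic inside
the domain of $A_\pm$, real for real $z$, and satisfy
$$
\sup_x\int_\R(1+x^2+\lambda^2)^j\,|\tilde F(x+i\lambda)|^2d\lambda<\infty
\quad\text{for every } j\ge0 .
$$
Therefore $\tilde G=A_\pm\tilde F$ defines a bijection $F\mapsto G$ of $\mathcal D_\pm$. By
\eqref{mod} and Plancherel's theorem,
$$
\mathcal E_s(F)=\|G\|^2,\qquad
\langle F,\phi(\cdot-y)\rangle=\langle G,\psi_\pm(\cdot-y)\rangle .
$$
For $A_-$ we also have $w(F)=w(G)$, by Plancherel's theorem on the line
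$\operatorname{Re}z=-\beta$. Both problems can now be maximized pointwise in $G$, which gives
$$
h^-(y)=\int_\R\frac{\psi_-(v)^2}{1+e^{-2\beta(v+y)}}\,dv,\qquad
h^+(y)=\int_\R\psi_+(v)^2\,\mathbf 1_{v+y<0}\,dv .
$$

{\bf Step 3:} The constant. We have
$$
\int_\R\Big(\frac1{1+e^{-2\beta(v+y)}}-\mathbf 1_{y>0}\Big)dy=v,\qquad
\int_\R(\mathbf 1_{v+y<0}-\mathbf 1_{y<0})\,dy=-v .
$$
So the left side in the lemma equals $M=\int v\,(\psi_-(v)^2-\psi_+(v)^2)\,dv$. Now
$\hat\psi_-=e^{i\Theta}\hat\psi_+$, where
$\Theta(\lambda)=\operatorname{Im}(\log A_--\log A_+)(i\lambda)$. Since
$\int v\psi^2dv=\frac1{2\pi i}\int\hat\psi'\,\overline{\hat\psi}\,d\lambda$, we obtain
$$
M=\frac1{2\pi}\int_\R\frac{\rho\,\Theta'(\lambda)}{\cosh\pi\lambda-s\rho}\,d\lambda .
$$
The definitions of $A_\pm$ and the identity $1+\coth\beta u=2/(1-e^{-2\beta u})$ give
$$
\Theta'(\lambda)=\frac{\log k_s(0)}{2\beta}+\int_0^\infty
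\Big(\frac{2u\cos\lambda u}{1-e^{-2\beta u}}-\frac1\beta\Big)\ell(u)\,du .
$$
The bracket is $O((1+|\lambda|)u)$, so Fubini's theorem applies. We use \eqref{mdot},
together with $\log k_s(0)=\log k_0(0)+2\int_0^\infty m_s$ from \eqref{m}, and find
$$
M=\frac{\kappa'(s)}{2\beta}\log k_0(0)-\int_0^\infty
\left[\frac{2u\,(m_s+n)\,\partial_sm_s}{1-e^{-2\beta u}}
+\frac{\kappa'(s)}{\beta}\,n\right]du .
$$
This integrand is $O(e^{-\delta u})$ for some $\delta>0$, locally uniformly in $s$. As
$k_0(0)=c_H\Gamma(1-H)^2/\pi$, we conclude that $M=-(\log\Omega)'(s)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:det}}

All constants below are uniform for $s$ in compact subsets of $(-1/\rho,1/\rho)$. By
\eqref{Jdec},
$$
\tau_T(s)=\tr\big((I+K-sJ)^{-1}J\big)=\int_\R h_L(y)\,dy,\qquad
h_L(y)=\langle v_y,(I+K-sJ)^{-1}v_y\rangle .
$$
For a positive invertible operator $A$ we have
$\langle v,A^{-1}v\rangle=\sup_f\{2\langle f,v\rangle-\langle f,Af\rangle\}$. Lemma
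\ref{lem:log} therefore gives
$$
h_L(y)=\sup_{F\in L^2(-\infty,L)}\{\Phi_y(F)-w(F)\}.
$$
Translating $F$ to the right by $L$ multiplies $w(F)$ by $e^{-2\beta L}$. Since
compactly supported functions suffice in $h^\pm$, it follows that
\begin{equation}\label{mono}
h_L(y)\uparrow h^-(y),\qquad h_L(L+y)\uparrow h^+(y),\qquad L\to\infty .
\end{equation}

We next bound $h_L$. Since $K-sJ\ge(1-|s|\rho)K$, Lemma \ref{lem:tail} gives
\begin{equation}\label{out}
0\le h_L(y)\le Ce^{2\beta y}\quad(y\le0),\qquad
0\le h_L(y)\le Ce^{-q(y-L)}\quad(y\ge L).
\end{equation}
Let $F_*$ be the Schwartz function with $\hat F_*=\hat\phi/k_s$. Completing the square
and using \eqref{ratio} and \eqref{mdot}, we have
$$
\Phi_y(F)=\kappa'(s)-\mathcal E_s\big(F-F_*(\cdot-y)\big).
$$
For $0\le y\le L$ put $d=\min(y,L-y)$ and take
$F(u)=F_*(u-y)\mathbf 1_{|u-y|\le d/2}$. This function is supported in $[y/2,L]$, so
$w(F)\le Ce^{-\beta y}$. Also
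$\mathcal E_s(F-F_*(\cdot-y))\le C\int_{|u|>d/2}F_*^2\,du$. Hence
\begin{equation}\label{in}
0\le\kappa'(s)-h_L(y)\le C\,(1+\min(y,L-y))^{-2},\qquad0\le y\le L .
\end{equation}

Now write
$$
\tau_T(s)-\kappa'(s)L=\int_{-\infty}^{L/2}\big(h_L(y)-\kappa'(s)\mathbf 1_{y>0}\big)dy
+\int_{-L/2}^{\infty}\big(h_L(L+y)-\kappa'(s)\mathbf 1_{y<0}\big)dy .
$$
By \eqref{out} and \eqref{in}, both integrands are dominated by $C(1+|y|)^{-2}$. By
\eqref{mono} and Lemma \ref{lem:ends}, the right side tends to $-(\log\Omega)'(s)$. It
is also bounded, locally uniformly in $s$. Integrating from $0$ to $s$, with
$\Delta_T(0)=\Omega(0)=1$, we obtain $\log\Delta_T(s)+\kappa(s)L\to\log\Omega(s)$. \qed

\subsubsection{Proof of Theorem \ref{th:risk} and Lemma \ref{lem:stab}}

We use the change of measure of Chernoff \cite{Ch52} and Bahadur and Rao
\cite{BR60}. Write $s=s_*$ and $\Lambda=\Lambda_T(\vartheta)$. A Gaussian integration and
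Theorem \ref{th:det} give
\begin{equation}\label{hell}
\mathcal H_T:=\EE_0e^{(1-s)\Lambda}=\Delta_T(1)^{s/2}\Delta_T(s)^{-1/2}
\sim\Omega(1)^{s/2}\Omega(s)^{-1/2}\,T^{-\gamma_H}.
\end{equation}
Let $d\PP_*=\mathcal H_T^{-1}e^{(1-s)\Lambda}d\PP_0$. Then
\begin{equation}\label{tilt}
d\PP_0=\mathcal H_Te^{-(1-s)\Lambda}d\PP_*,\qquad d\PP_1=\mathcal H_Te^{s\Lambda}d\PP_* .
\end{equation}
Under $\PP_*$ the $\zeta_j$ are independent centered Gaussian variables with variances
$(1-r_j)/(1-sr_j)$. Thus
$$
\Lambda=-\frac12\log\Delta_T(1)-\frac12\sum_ja_jZ_j^2,\qquad
a_j=\frac{r_j}{1-sr_j}\le\bar a:=\frac{\rho}{1-\rho},
$$
with independent standard normal $Z_j$. The mean of $\Lambda$ is
$-\frac12(\log\Delta_T(1)+\tau_T(s))$. It is bounded, by Theorem \ref{th:det} and
$\kappa'(s)=\kappa(1)$. The variance is $\sigma^2=\frac12\sum a_j^2=\frac12\tau_T'(s)$. The
functions $\tau_T/L$ are convex and converge to $\kappa'$, so their derivatives converge
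too. Hence $\sigma^2\sim\frac12\kappa''(s)L$.

Since the $a_j$ are bounded and $\sigma\to\infty$, the variable $\Lambda/\sigma$ converges
in law to $\mathcal N(0,1)$. For $\sigma^2\ge2\bar a^2$, the concavity of the logarithm
and Bernoulli's inequality give
$$
|\EE_*e^{it\Lambda/\sigma}|=\prod_j\Big(1+\frac{t^2a_j^2}{\sigma^2}\Big)^{-1/4}
\le\Big(1+\frac{t^2\bar a^2}{\sigma^2}\Big)^{-\sigma^2/(2\bar a^2)}\le\frac1{1+t^2/2}.
$$
By Fourier inversion, the density $\varphi_T$ of $\Lambda/\sigma$ converges uniformly to the
standard normal density. By \eqref{tilt},
$$
e_T=\frac{\mathcal H_T}{\sigma}\int_\R\min(e^{-(1-s)x},e^{sx})\,\varphi_T(x/\sigma)\,dx
\sim\frac{\mathcal H_T}{\sqrt{2\pi}\,\sigma\,s(1-s)} .
$$
Together with \eqref{hell}, this proves Theorem \ref{th:risk}.

The boundedness of $\varphi_T$ and \eqref{tilt} also give, for $\epsilon\le1$ and large $T$,
$$
\PP_0(|\Lambda|\le\epsilon)+\PP_1(|\Lambda|\le\epsilon)
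\le C\epsilon\,\mathcal H_T/\sigma\le C'\epsilon\,e_T .
$$
The tests $\{\hat\Lambda_T>0\}$ and $\{\Lambda>0\}$ can differ only if
$|\Lambda|\le\epsilon_T$ or $|\hat\Lambda_T-\Lambda|>\epsilon_T$. The second event is
negligible and is determined by the observed path. So both events have probability
$o(e_T)$ under $\PP_0$ and $\PP_1$. The same argument applies to $\Lambda_{T'}(\vartheta)$,
and $e_{T'}\sim e_T$ by Theorem \ref{th:risk}. This proves Lemma \ref{lem:stab}. \qed

\subsubsection{Proof of Theorem \ref{th:KL}}

{\bf Step 1:} Continuous observation. By Lemma \ref{lem:LR},
$$
\KL(\PP_1\|\PP_0)=-\frac12\log\Delta_T(1)-\frac12\tau_T(0)
=\frac12\sum_{k\ge2}\frac{\tr R^k}{k}.
$$
The existence of the limit follows from Theorem \ref{th:det}. For the bound, let
$A=I+K$ and split $R=R_1+R_2$ according to $y\in[0,L]$ and $y\notin[0,L]$ in
\eqref{Jdec}. Both parts are positive and $\|R_1\|\le\|R\|\le\rho$. Telescoping gives
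\begin{equation}\label{tel}
\tr R^k\le\tr R_1^k+k\rho^{k-1}\tr R_2 .
\end{equation}
We have $R_1=SS^*$, where $Sg=A^{-1/2}\int_0^Lg(y)v_y\,dy$ for $g\in L^2(0,L)$. By Lemma
\ref{lem:log}, the inequality $\langle f,Af\rangle\ge\mathcal E_0(F)$ and the
Cauchy-Schwarz inequality,
$$
\|Sg\|^2=\sup_{f\ne0}\frac{\langle F,g*\phi\rangle^2}{\langle f,Af\rangle}
\le\frac1{2\pi}\int_\R\frac{\rho}{\cosh\pi\lambda}\,|\hat g(\lambda)|^2d\lambda .
$$
Thus $S^*S\le\mathcal C$, where $\mathcal C$ acts on $L^2(0,L)$ with the positive kernel
$\rho/(2\pi\cosh\frac{y-y'}2)$. The min-max principle gives
$\tr R_1^k\le\tr\mathcal C^k$. Extending $k-1$ of the $k$ integrals in $\tr\mathcal C^k$ to
the whole line, we get
$$
\tr R_1^k\le\frac L{2\pi}\int_\R\Big(\frac{\rho}{\cosh\pi\lambda}\Big)^kd\lambda .
$$
We divide \eqref{tel} by $2k$, sum over $k\ge2$ and use \eqref{mdot}. This yields
\begin{equation}\label{KLb}
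\KL(\PP_1\|\PP_0)\le D_HL+\frac{\rho}{2(1-\rho)}\tr R_2 .
\end{equation}
Finally $\tr R_2=\int_{y\notin[0,L]}\langle v_y,A^{-1}v_y\rangle dy$. By Lemma
\ref{lem:tail}, the part $y>L$ is at most $\eta_H$ and the part $y<0$ is at most
$c^2/(4\beta)=H/(2\Gamma(q))$. This proves (i).

{\bf Step 2:} Discrete observation. Adding independent noise cannot increase the
divergence. By self-similarity, we may then assume $\sigma_1=0$, $\sigma_2=d=1$ and
$T=N$. Let $\Pi$ be the orthogonal projection onto the functions which are constant
on each interval $(i-1,i)$. On its range, repeat Step 1 with $\Pi K\Pi$, $\Pi J\Pi$ and
$\Pi v_y$ in place of $A$, $J$ and $v_y$. The bound \eqref{KLb} and the estimate for
$y>L$ used only $\langle f,Af\rangle\ge\langle f,Kf\rangle$, so they remain valid.

It remains to treat $y<0$. If $f$ takes the value $f_i$ on $(i-1,i)$, then
$$
|\hat f(\omega)|^2\ge\frac4{\pi^2}\Big|\sum_jf_je^{ij\omega}\Big|^2,\qquad|\omega|\le\pi .
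$$
So \eqref{spec} gives $\langle f,Kf\rangle\ge4c_H\pi^{-2-2\beta}\|f\|^2$. With $x=e^{-y}$,
we also have
$$
\|\Pi v_y\|^2\le c^2x^{q-2}\,\frac{(1-e^{-x})^2}{1-e^{-2x}}\le c^2e^{2Hy}.
$$
The part $y<0$ of $\tr R_2$ is therefore at most
$$
\frac{\pi^{2+2\beta}}{4c_H}\cdot\frac{c^2}{2H}=\frac{\rho\,\pi^{2H}}{8H},
$$
which proves (ii). \qed

\end{document}
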